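# Nesting Attains a Sharp Memory Threshold for Sequential Monte Carlo in Stable Black-Box Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a Monte Carlo method must store to sample from an $n$-step sequential model and estimate its normalising constant, both to constant accuracy. The models have weights and predictive likelihood ratios bounded above and below by fixed constants. They are accessed through a forward simulator that cannot be replayed. Standard sequential Monte Carlo (SMC) uses order $n$ particles and $n^2$ simulations. We show that the worst-case memory threshold is $\log n/(2\log\log n)$ states. With any fixed factor more, a nested sampler needs only $n^{2+o(1)}$ simulations. With any fixed factor fewer, every algorithm needs superpolynomially many. With a fixed number $m$ of states, the optimal cost is $\exp(\Theta(n^{1/m}))$.

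**Keywords:** nested sequential Monte Carlo, proper weighting, lookahead, time–memory trade-off, lower bounds

## 1 Introduction

When the state of a sequential model is a climate field or the configuration of a large simulator, storing a particle can be a greater obstacle than simulating one. We consider sampling from the last of a sequence of distributions

$$\bar\pi_k=Z_k^{-1}\pi_k,\qquad k=1,\dots,n,$$

and estimating $Z_n$, in settings where

*(i)* only $m$ states can be held at once, while scalars are cheap, and

*(ii)* the model is stable, in the sense that the current state changes the predictive likelihood by at most a constant factor.

Naesseth, Lindsten and Schön (2015) introduced nested SMC (NSMC), in which one properly weighted sampler supplies the proposal of another. They proved that the construction is valid at any depth, and they list memory efficiency among its advantages. We ask how much memory unlimited nesting can save, and whether some other method can save more.

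A nested sampler can be run with one stored state per level. With blocks of fixed length, $m$ levels cost $\exp(O(mn^{1/m}))$, a bound that becomes polynomial only when $m$ is of order $\log n$. Our strategy for doing better is to let each level stop when its weights drift. The drift is then used to improve a lower estimate of the predictive likelihood, which guides the levels above. That estimate is bounded, so early stopping cannot be frequent at many levels. As a result, each level multiplies the horizon by almost $m^2$, at an overhead polynomial in $m$. A hierarchical example shows that the exponent 2 cannot be improved.

Section 2 states the main result. Sections 3–4 develop the sampler and Section 5 gives the example. Related work is discussed in Section 6, once the constructions are available for comparison, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Background and Main Result

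### 2.1 Stable Sequential Models

Let $\mathsf X_0=\{x_0\},\mathsf X_1,\dots,\mathsf X_n$ be disjoint finite sets, and write $|x|=k$ for $x\in\mathsf X_k$. A model consists of proposals $P(x,\cdot)$ on $\mathsf X_{|x|+1}$ and a weight function $G$. Put

$$Q(x,y)=P(x,y)G(y),\quad \pi_k=Q^k(x_0,\cdot),\quad Z_k=\pi_k(1),\quad h_l(x)=Q^{l-|x|}1(x).$$

In a state space model, $h_l(x)$ is the likelihood, given $x$, of the remaining observations up to time $l$. We fix a known constant $\kappa\ge4$ and make the following assumption.

**(S)** We have $\kappa^{-1}\le G\le\kappa$, and $h_l(x)\le\kappa h_l(x')$ whenever $|x|=|x'|\le l\le n$.

The second condition is a two-sided version of assumption (A1) of Andrieu, Lee and Vihola (2018). It does not require the model to forget its past.

### 2.2 Counting Stored States

**Definition 1.** An *$m$-register algorithm* holds at most $m$ states besides $x_0$. In one *simulation* it selects a held state $x$ and a destination register, possibly the one holding $x$. A fresh draw $Y\sim P(x,\cdot)$ is placed there, and $G(Y)$ is reported. The algorithm observes only weights and time indices. Copying states, randomising, and storing or processing scalars are free.

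We consider two tasks:

- *Sampling:* output a state whose law is within total variation distance $1/10$ of $\bar\pi_n$.
- *Estimation:* output $\widehat Z$ with $\mathbb P(|\widehat Z/Z_n-1|\le1/10)\ge9/10$.

Let $T(n,m)$ be the smallest simulation budget with which an $m$-register algorithm solves both tasks for every model satisfying (S).

### 2.3 The Time–Memory Trade-off

**Theorem 2.** *Fix $\kappa\ge4$ and $\eta>0$. There are $c,C>0$ such that, for all large $n$ and $1\le m\le\log n/\log\log n$, with $b=n^{1/m}$,*

$$\exp\Big(\frac{c\,b}{m\log b}-Cm\Big)\le T(n,m)\le n^{2+\eta}\exp\Big(\frac{C\,b\log^4b}{m}\Big).$$

*For each fixed $m$, $\log T(n,m)=\Theta(n^{1/m})$. The lower bounds hold for each task separately.*

*Proof.* See Appendices A.3 and A.4. ∎

**Corollary 3.** *Fix $\kappa\ge4$ and $\gamma>0$, and let $m=\lfloor\gamma\log n/\log\log n\rfloor$. Then*

$$T(n,m)=\begin{cases}\exp\big((\log n)^{1/\gamma-1+o(1)}\big),&\gamma<1/2,\\[2pt] n^{2+o(1)},&\gamma>1/2.\end{cases}$$

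*Proof.* For $\gamma\le1$, insert $b=(\log n)^{1/\gamma+o(1)}$ into Theorem 2. The upper bound extends to larger $\gamma$ by monotonicity.

It remains to recall why estimation costs $\Omega(n^2)$ with any amount of memory. Take independent weights in $\{1/2,3/2\}$, with the larger value having probability either $1/2$ or $1/2+1/n$. Then $Z_n=1$ or $Z_n\ge2$, while one simulation carries Kullback–Leibler divergence $O(n^{-2})$. Pinsker's inequality gives the bound. ∎

**Remark 4.** Suppose that a properly weighted sampler uses $m$ registers and $T$ simulations, and that its weight has relative variance at most $V$ under (S). Averaging $O(1+V)$ runs solves estimation. Thus $T(1+V)$ obeys the lower bounds of Theorem 2, up to a constant factor.

## 3 Properly Weighted Moves

We begin with the components to be nested. Call a model *calibrated* if, for a known constant $K\ge2$,

$$K^{-1}\le G\le K,\qquad h_n(x)\le Kh_n(y)\quad\text{for all states }x,y,$$

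including states at different times. A calibrated model may have several initial states. Appendix A.3 shows how to calibrate any model satisfying (S). Sections 3–4 assume calibration, and their constants depend only on $K$.

Put $h=h_n/\min h_n$, so that $1\le h\le K$. Extend the model past time $n$ by letting terminal states repeat themselves with weight 1. A function $u$ is *harmonic* if $Qu=u$. In particular, $h$ is harmonic.

**Definition 5 (Move).** A *move* is a randomised procedure that, from any state $x$, returns a later state $Y$, a weight $W\ge0$ and a *probe* $S\ge0$, such that:

1. $\mathbb E_x[Wu(Y)]=u(x)$ for every harmonic $u$.
2. With $v(x)=\mathbb E_x[S]$, the function $f=v/h$ takes values in $[1/K,1]$.

The first condition is proper weighting with a random end time. The second says that the probe estimates a lower bound on $h$. The elementary move $\mathsf R_0$ draws $Y\sim P(x,\cdot)$ and returns $(Y,G(Y),1)$.

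For a parameter $\lambda\ge0$, we measure the progress of a move by

$$\ell(x)=\mathbb E_x\Big[W\frac{h(Y)}{h(x)}\log(|Y|-|x|)\Big],\qquad \psi=\inf_x\{\ell(x)+\lambda f(x)\}.$$

The potential $\psi$ rewards both travelling far and having a large probe. It is used only in the analysis.

The simplest way to travel further is sequential importance sampling. The procedure $\mathsf{Chain}_r(\mathsf R)$ runs $\mathsf R$ successively $r$ times, obtaining $(Y_t,W_t,S_t)$ from $Y_{t-1}$, where $Y_0=x$. It returns

$$\Big(Y_r,\ \prod_{t=1}^rW_t,\ \frac1r\sum_{t=1}^rW_1\cdots W_{t-1}S_t\Big).$$

**Lemma 6.** *$\mathsf{Chain}_r(\mathsf R)$ is a move. Chaining does not decrease $\ell$, and it increases $\psi$ by at least $\log r$.*

*Proof.* Condition 1 follows by iterated conditioning. Let $\widetilde{\mathbb E}$ denote expectation with density $W_1\cdots W_r\,h(Y_r)/h(x)$. The new value of $f(x)$ is $r^{-1}\sum_t\widetilde{\mathbb E}f(Y_{t-1})$, which gives condition 2. By the inequality of arithmetic and geometric means, the new value of $\ell(x)$ is at least $\log r+r^{-1}\sum_t\widetilde{\mathbb E}\ell(Y_{t-1})$. Counting only the first run shows that it is also at least $\ell(x)$. ∎

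Chaining enlarges the range of the weights. The next lemma restores a constant range without introducing bias.

**Lemma 7.** *Let $B,N\ge1$, with $N$ an integer. Given independent copies of a variable in $[0,B]$ with mean $\mu\in[1/K,K]$, one can generate unbiased estimates $\langle\mu\rangle$ and $\langle1/\mu\rangle$ of $\mu$ and $1/\mu$. Each lies in $[0,2K]$, has variance at most $K^2/N$, and uses $O(BN)$ copies in expectation.*

*Proof.* We use Theorem 1 of Huber (2016): for known $a>1$ and $\delta\in(0,1)$ with $ap\le1-\delta$, an $ap$-coin can be generated from at most $9.5a/\delta$ flips of a $p$-coin on average.

We may assume $B>2K$. One copy gives a $\mu/B$-coin, so $O(B)$ copies give a $p$-coin with $p=\mu/(2K)$. Put $\delta=1/(4K^2)$, so that $p\ge2\delta$. Apply the theorem to $1-p$ with multiplier $1/(1-\delta)$, and take the complement. This gives a coin with probability $(p-\delta)/(1-\delta)$.

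Now repeat the following until there is an output. With probability $\delta$, output 1. Otherwise flip the last coin, and output 0 on heads. A round stops with probability $p$, so the output has mean $\delta/p=1/(2K\mu)$. Averaging $N$ coins of either kind and multiplying by $2K$ gives the estimates. ∎

## 4 Nested Sampling with Learned Lookahead

### 4.1 A Fully Adapted Nested Move

Let $\mathsf R$ and $\mathsf R^-$ be moves whose weights and probes are at most $B$. Quantities belonging to $\mathsf R^-$ carry a superscript minus. We propagate with $\mathsf R$ and use $g=v^-$ as a lookahead function. Define

$$M(x,y)=\mathbb E_x[W\mathbf 1\{Y=y\}],\qquad \bar M(x,y)=\frac{M(x,y)g(y)}{Mg(x)},\qquad z(x)=\frac{Mg(x)}{g(x)}.$$

Thus $\bar M$ is the fully adapted proposal, and $z$ is its incremental weight. Since $Mh=h$, the functions $v$, $g$ and $Mg$ all take values in $[1/K,K]$.

A *trial* at $x$ runs $\mathsf R$ to obtain $(Y,W)$, and then runs $\mathsf R^-$ from a copy of $Y$ to obtain $S^-$. The product $WS^-$ has mean $Mg(x)$. Trials give us both member functions of the NSMC interface:

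- $\mathsf{Simulate}(x)$ repeats trials, accepting $Y$ with probability $WS^-/B^2$. It returns an exact draw from $\bar M(x,\cdot)$ after at most $KB^2$ trials on average.
- $\mathsf{GetZ}(x)$ returns $\langle Mg(x)\rangle\langle1/g(x)\rangle$. This lies in $[0,4K^2]$ and has mean $z(x)$ and variance $O(1/N)$.

Every call and every bracketed estimate uses fresh randomness. Given integers $r,s\ge1$, set

$$\beta=1+\log(rs),\qquad \alpha=1/\beta,\qquad N=\lceil\beta s\rceil,\qquad V=100K^2\sqrt s.$$

---

**Algorithm 1** $\mathsf{Nest}(\mathsf R,\mathsf R^-)$, started at $x$

1. Set $X_0=x$, $U_0=1$ and $\widehat g=\langle g(x)\rangle$.
2. **for** $i=0,1,\dots$
   - (a) Compute $\Lambda_i=(U_i-1)^2+\sum_{t<i}\big(\Delta_t^2+(\Delta_t')^2\big)$. If $\Lambda_i\ge1$ or $i=s-1$, set $\sigma=i$ and leave the loop after completing this pass.
   - (b) Draw $\widehat z_i$ and $\widehat z_i'$ by two calls to $\mathsf{GetZ}(X_i)$. Draw $\rho_i=\langle v(X_i)\rangle\langle1/g(X_i)\rangle$.
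   - (c) Set $\Delta_i=U_i(\widehat z_i-1)$, $\Delta_i'=U_i(\widehat z_i'-1)$ and $U_{i+1}=U_i\widehat z_i$.
   - (d) Set $X_{i+1}=\mathsf{Simulate}(X_i)$ and **delete** $X_i$.
3. **return** $Y=X_{\sigma+1}$, $\ W=\widehat g\,U_{\sigma+1}\langle1/g(Y)\rangle$ and

$$S=\widehat g\sum_{i=0}^{\sigma}U_i\big\{(1-\alpha)a_i\rho_i+\alpha a_i^+\big\}.$$

---

To define the coefficients, let $\theta_{-1}=0$, and for $0\le i<\sigma$ put

$$\theta_i=2(U_i-1)+3\Delta_i',\qquad a_i=\frac1s,\qquad a_i^\pm=\frac{\max\{\pm(\theta_{i-1}-\theta_i),0\}}V.$$

Choose $a_\sigma$ and $a_\sigma^\pm$ so that each of the three sequences sums to one. The pilot $\Delta_i'$ predicts the next change in weight. The coefficients $a^+$ use it to favour times at which $f^-$ is high, although $f^-$ is never observed. The coefficients $a^-$ are needed only in the proof.

**Theorem 8.** *In a calibrated model, Algorithm 1 is a move. Its weight and probe are bounded by a constant $A$ that does not depend on $B$, and it makes $O(sNB^2)$ calls to $\mathsf R$ and $\mathsf R^-$ in expectation. Mark its quantities with a star. Then $\ell^*\ge\ell$. Moreover, there are constants $C_1,C$ such that, if $\ell\ge\ell^-$ and $\lambda=C_1\beta\sqrt s\log s$,*

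$$\psi^*\ge(1-\alpha)\psi+\alpha\psi^-+\log s-C.$$

*Proof.* See Appendix A.1. ∎

The gain of $\log s$ is obtained whether or not the algorithm completes its $s$ passes. If it stops early, the larger probe compensates for the lost distance.

### 4.2 Nesting to Depth $m$

Define

$$\mathsf R_1=\mathsf{Chain}_r(\mathsf R_0),\qquad \mathsf R_{j+1}=\mathsf{Chain}_r\big(\mathsf{Nest}(\mathsf R_j,\mathsf R_{j-1})\big),\quad j\ge1.$$

The move $\mathsf R_j$ needs $j$ registers, including the one holding its input, which it may overwrite. This is clear for $j=1$. At level $j+1$, one register holds $X_i$ while $j$ others run $\mathsf R_j$. In the second half of a trial, two registers hold $X_i$ and $Y$ while $j-1$ others run $\mathsf R_{j-1}$. For $j=1$ this last run is unnecessary, because the probe of $\mathsf R_0$ is constant. Taking the lookahead from one level further down is therefore what keeps the memory at one state per level.

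**Theorem 9.** *There are constants $H\ge10$ and $C$ such that the following holds for all $n,m\ge1$. Put $b=n^{1/m}$, $\tau=1+\log((H+1)b)$ and*

$$F(n,m)=\exp\big(Cm\log\tau+C\min\{mb,\ b\tau^4/m\}\big).$$

*In a calibrated model there is an $m$-register procedure, of expected cost at most $n^2F$, that returns from any initial state $x$ a pair $(Y,W)$ with $0\le W\le F$. The weight is zero unless $Y$ is terminal, and*

$$\mathbb E_x[W\varphi(Y)]\le Q^n\varphi(x)\ \text{ for all }\varphi\ge0,\qquad \mathbb E_x[W]\ge0.99\,h_n(x).$$

*Proof.* See Appendix A.2. ∎

The procedure runs $\mathsf R_m$ and gives weight zero to a run that stops before time $n$. Completing such runs by importance sampling instead gives exact proper weighting, without the bound $W\le F$.

## 5 A Model That Requires Deep Nesting

In the following model, a random choice can be assessed only after many choices at the next smaller scale have been corrected. To undo it, an algorithm must keep a spare state during all of that work.

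**Definition 10.** Fix integers $D\ge1$ and $s\ge2$, let $\omega\in\{1,2\}$, and put $\varepsilon=1/(4D)$.

1. A level-0 *block* is an opening step followed by a closing step. A level-$j$ block is an opening step, $s$ consecutive level-$(j-1)$ blocks (its *children*), and a closing step.
2. A block of level below $D$ draws an independent uniform *sign* in $\{-1,1\}$ when it opens. Its *score* is $1$ if it passes and has sign $1$, and is $-1$ otherwise.
3. Level-0 blocks always *pass*. Any other block passes if its children's scores sum to at least $\varepsilon s/2$.
4. The closing step of a passing block has weight $1+\varepsilon\cdot\text{sign}$ below level $D$, and weight $\omega$ at level $D$. All other weights are 1.

The model consists of one level-$D$ block, which has at most $4s^D$ steps, followed by idle steps up to time $n$. The state records all signs drawn so far.

**Theorem 11.** *Let $s\ge512D^2\log(32D)$ and $n\ge4s^D$. Both models in Definition 10 satisfy (S) with $\kappa=4$. If an $m$-register algorithm solves either task on both models with at most $T$ simulations, then*

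$$\log T\ge\frac{(D+1-m)s}{128D^2}-D\log2-1.\tag{1}$$

*Proof.* See Appendix A.4. ∎

Each missing register multiplies the bound by the same factor. This compounding gives the sharp constant in Corollary 3. The result also survives when states can be read and compressed.

**Theorem 12.** *Let $s,D,n$ be as in Theorem 11, with $n$ sufficiently large, and let states be readable strings of $d=40mn^2$ bits. Allow an algorithm to call the simulator, and to evaluate $P$ and $G$, on arbitrary strings. Suppose that it retains at most $(m+\frac12)d$ bits between calls. If it solves either task for all such models satisfying (S) using at most $T$ calls, then (1) holds.*

*Proof.* See Appendix A.5. ∎

## 6 Practicalities and Related Work

These are worst-case results, and the constants in the sampler are large. The lower bounds also depend on the simulator using fresh randomness. They do not cover methods that reconstruct states from stored seeds, such as the implicit particles of Jun and Bouchard-Côté (2014).

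Under stability conditions of this kind, standard SMC controls the normalising constant with $O(n)$ particles (Cérou, Del Moral and Guyader, 2011; Andrieu et al., 2018). Backtracking samplers (Sinclair and Jerrum, 1989; Rohatgi et al., 2025) and depth-first splitting (Grassberger, 1997) follow one trajectory, but may need to retain order $n$ of its states. The particle cascade of Paige et al. (2014) remains unbiased under a fixed memory budget. Remark 4 limits the worst-case efficiency of any such scheme.

The closest lower bound is due to Golowich et al. (2026). They show that *myopic* particle filters, given a constant-factor approximation of the value function, need $\Omega(\log n/\log\log n)$ particles, and they ask what lookahead can achieve. Their access model differs from ours, so neither theorem contains the other. Our bound allows arbitrary lookahead, restarts and scheduling, and its leading constant is attained.

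Several ingredients have earlier sources. Nesting through $\mathsf{GetZ}$ and $\mathsf{Simulate}$ comes from Naesseth et al. (2015), and full adaptation from Pitt and Shephard (1999). Estimated lookahead functions are studied by Lin, Chen and Liu (2013) and Guarniero, Johansen and Lee (2017). Schmon, Doucet and Deligiannidis (2019) use Bernoulli factories in particle filters. The principle that a bounded quantity cannot fluctuate strongly at every scale appears in selective prediction (Drucker, 2013).

Recursive checkpointing is classical for deterministic computations (Griewank, 1992). The rank in Appendix A.4 is a variant of Ershov's (1958) register count. Appendix A.5 adapts the passage from bits to pebbles used by Dwork, Naor and Wee (2005).

## 7 Conclusions

For stable black-box models, nesting reduces the number of stored states from order $n$ to $(\frac12+o(1))\log n/\log\log n$, while preserving the optimal cost exponent 2. No polynomial-cost method in this access model has a smaller leading constant. We have not determined the behaviour inside the threshold window, or the threshold when (S) holds only on average.

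## A Appendix

Throughout, $C$ denotes a constant whose value may change between occurrences.

### A.1 One Level of Nesting – Proof of Theorem 8

**Bounds.** For $i<\sigma$ we have $\Lambda_i<1$. Hence $U_i<2$ and $|\Delta_i|,|\Delta_i'|\le8K^2$. It follows that $U_\sigma\le8K^2$, $U_{\sigma+1}\le32K^4$ and

$$\sum_{i<\sigma}\big(\Delta_i^2+(\Delta_i')^2\big)\le1+128K^4.$$

By the Cauchy–Schwarz inequality,

$$\sum_{i<\sigma}|\theta_{i-1}-\theta_i|\le6\sum_{i<\sigma}(|\Delta_i|+|\Delta_i'|)\le V.$$

Thus $a$, $a^+$ and $a^-$ are probability vectors on $\{0,\dots,\sigma\}$, and $W$ and $S$ are bounded by a constant. There are at most $s$ passes, each making $O(NB^2)$ calls in expectation.

**Proper weighting.** Let $\mathcal F_i$ contain the passes before $i$ and the pilot $\widehat z_i'$. Then $\sigma$ is a stopping time, and $a_i,a_i^\pm$ are adapted when extended by zero after $\sigma$. Given $\mathcal F_i$, the variables $\widehat z_i$, $\rho_i$ and $X_{i+1}$ are independent. For harmonic $u$,

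$$z\cdot\bar M(u/g)=Mu/g=u/g.$$

Therefore $U_iu(X_i)/g(X_i)$ is a martingale. Stopping at $\sigma+1$ proves condition 1 of Definition 5.

Taking $u=h$ shows that

$$L_i=U_i\,f^-(x)/f^-(X_i)$$

is a martingale with mean one. Let $\widetilde{\mathbb P}$ have density $L_{\sigma+1}$, which is $Wh(Y)/h(x)$ averaged over the two endpoint estimates. Under $\widetilde{\mathbb P}$, given $\mathcal F_i$ with $i\le\sigma$, the state $X_{i+1}$ has law $M(X_i,y)h(y)/h(X_i)$. Writing $d_i=|X_{i+1}|-|X_i|$, we obtain

$$\widetilde{\mathbb E}[\log d_i\mid\mathcal F_i]=\ell(X_i),\qquad \ell^*(x)=\widetilde{\mathbb E}\log\sum_{i\le\sigma}d_i.\tag{2}$$

In particular, $\ell^*\ge\ell$. Since $\mathbb E[\rho_i\mid\mathcal F_i]=f(X_i)/f^-(X_i)$, we also have

$$f^*(x)=\widetilde{\mathbb E}\sum_i\big\{(1-\alpha)a_if(X_i)+\alpha a_i^+f^-(X_i)\big\}.\tag{3}$$

This is an average of numbers in $[1/K,1]$, which proves condition 2.

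**Early stopping improves the probe.** Put

$$p=\widetilde{\mathbb P}(\sigma<s-1),\qquad \Gamma=\widetilde{\mathbb E}\sum_i(a_i^+-a_i^-)f^-(X_i).$$

Set $\theta_\sigma=0$. Then $a_i^+-a_i^-=(\theta_{i-1}-\theta_i)/V$ for all $i\le\sigma$. Using $L_if^-(X_i)=U_if^-(x)$ and summing by parts gives

$$\Gamma=\frac{f^-(x)}V\,\mathbb E\sum_{i<\sigma}\theta_i\Delta_i.\tag{4}$$

Condition on the passes before $i$, without the pilot. These determine whether $i<\sigma$. On that event, $\Delta_i$ and $\Delta_i'$ are independent, with a common mean $\mu_i$ and a common variance $w_i\le C/N$. Their conditional expectations satisfy

$$\mathbb E[\theta_i\Delta_i]=2(U_i-1)\mu_i+3\mu_i^2,$$

$$\mathbb E[\Lambda_{i+1}-\Lambda_i]=2(U_i-1)\mu_i+3\mu_i^2+3w_i.$$

Since $\Lambda_0=0$, the expectation in (4) is at least $\mathbb E\Lambda_\sigma-Cs/N$. Early stopping implies $\Lambda_\sigma\ge1$, and $L_\sigma\le C$, so $p\le C\,\mathbb E\Lambda_\sigma$. Hence, for a constant $C_1$,

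$$\Gamma\ge\frac p{C_1\sqrt s}-\frac{C\sqrt s}N.$$

With the stated choices of $\alpha$, $\lambda$ and $N$, this becomes

$$\alpha\lambda\Gamma\ge p\log s-C.\tag{5}$$

**The potential.** On every run,

$$\log\sum_id_i\ge\sum_ia_i\log d_i+\mathbf 1\{\sigma=s-1\}\log s,\qquad \log\sum_id_i\ge\sum_ia_i^-\log d_i.$$

The first inequality uses the fact that $a$ is uniform when $\sigma=s-1$. Combine the two with weights $1-\alpha$ and $\alpha$. By (2), (3) and $\ell\ge\ell^-$,

$$\begin{aligned}\ell^*(x)+\lambda f^*(x)\ge{}&(1-\alpha)\Big\{\widetilde{\mathbb E}\sum_ia_i(\ell+\lambda f)(X_i)+(1-p)\log s\Big\}\\&+\alpha\Big\{\widetilde{\mathbb E}\sum_ia_i^-(\ell^-+\lambda f^-)(X_i)+\lambda\Gamma\Big\}.\end{aligned}$$

By (5), the right side is at least $(1-\alpha)\psi+\alpha\psi^-+(1-\alpha)\log s-C$. Since $\alpha\log s\le1$, the theorem follows. ∎

### A.2 Reaching the Horizon – Proof of Theorem 9

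For a constant $H$ to be fixed, choose

$$s=\max\{1,\lfloor\min(b,m^2/\tau^4)\rfloor\},\qquad r=\lceil Hb/s\rceil.$$

Then $Hb\le rs\le(H+1)b$ and $\beta\le\tau$. Either $s=1$ and $\lambda=0$, or $\sqrt s\le m/\tau^2$. In both cases $\lambda\le C_1m$ and $\log s\le2m$.

Index the quantities of $\mathsf R_j$ by $j$, and put $e_j=j\log(rs)-\psi_j$. Lemma 6 and Theorem 8 give $\ell_j\ge\ell_{j-1}$, $e_0\le0$, $e_1\le\log s$ and

$$e_{j+1}\le(1-\alpha)e_j+\alpha e_{j-1}+\alpha\log(rs)+C\le\max(e_j,e_{j-1})+C.$$

As $f_m\le1$, we conclude that

$$\ell_m(x)\ge\psi_m-\lambda\ge m\log(rs)-C_2m,$$

where $C_2$ does not depend on $H$.

The move $\mathsf R_m$ travels at most $(rs)^m$ steps. Under the law with density $Wh(Y)/h(x)$, the variable $m\log(rs)-\log(|Y|-|x|)$ is thus nonnegative and has mean at most $C_2m$. It exceeds $m\log H$ if the run stops before time $n$. By Markov's inequality, this event has probability at most $C_2/\log H$. Fix $H\ge10$ so that this is at most $0.01$.

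Set $W=0$ on these runs. The bound on $\mathbb E_x[W]$ follows, since $h_n=1$ on terminal states. The other inequality follows from proper weighting, applied to the nonnegative harmonic function with terminal values $\varphi$.

We may take $A\ge K$, so that weights and probes at all levels are at most $B=A^r$. Each level makes at most $CrsNB^2\le s^2\tau e^{Cr}$ expected calls to lower levels. The expected cost, counting steps past time $n$ too, is therefore at most $(s^2\tau e^{Cr})^m$. Finally,

$$s^{2m}\le n^2,\qquad r\le C\min\{b,\ 1+b\tau^4/m^2\}.$$

These give the stated bounds on cost and weight. ∎

### A.3 Calibration – Proof of the Upper Bounds in Theorem 2

We estimate each $Z_k$ within a constant factor. Put $q=\lceil2/\eta\rceil$ and $w=\lceil(n+1)^{1/q}\rceil$. Every $k\le n$ has at most $q$ digits in base $w$. Let $\nu(k)$ count its nonzero digits, and obtain $k'$ by replacing the last nonzero digit with zero. Starting from $c_0=1$, we construct $c_k$ within a factor $(2\kappa)^{\nu(k)}$ of $Z_k$.

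Suppose this has been done up to $k-1$, and provisionally set $c_k=c_{k-1}$. Restrict the model to times $k',\dots,k$, and multiply the weight at time $i$ by $c_{i-1}/c_i$. The predictive likelihood becomes $h_k(x)c_{|x|}/c_k$. The $\bar\pi_i$-average of $h_k$ is $Z_k/Z_i$, so by (S), $h_k(x)$ is within a factor $\kappa$ of $Z_k/Z_{|x|}$. The restricted model is therefore calibrated, with $K=\kappa^4(2\kappa)^{4q}$.

Write $F=F(n,m)$, which is increasing in $n$. Run the procedure of Theorem 9 on the restricted model $O(F\log n)$ times. Start each run from a fresh state $X_{k'}$, simulated from $x_0$ without weighting. This needs no additional register.

The weights lie in $[0,F]$ and have mean at least $0.99/K$. By Chernoff's bound, with probability at least $1-1/(100n)$ their average is within a factor 2 of $\mathbb E[h_k(X_{k'})]\,c_{k'}/c_{k-1}$. Redefine $c_k$ as $c_{k-1}$ times this average. It is then within a factor $2\kappa$ of $c_{k'}Z_k/Z_{k'}$, which completes the induction.

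At most $n/w^i$ indices have their last nonzero digit in position $i$, and for these $k-k'\le\min(n,w^{i+1})$. Hence $\sum_k(k-k')^2\le qwn^2$. The expected work before any calibration error is $O(wn^2F^2\log n)$.

Now rescale the whole model and apply Theorem 9 from $x_0$. Averaging $O(F\log n)$ weights and multiplying by $c_n$ estimates $Z_n$ within 10%, with probability at least $0.99$. Then repeat runs, accepting $Y$ with probability $W/F$. This takes $O(F)$ runs on average, and the output is within total variation distance $0.01$ of $\bar\pi_n$.

Abort if the work exceeds 100 times the bound on its expectation. Aborts and calibration errors add at most $0.02$ to either error, so

$$T(n,m)=O(wn^2F^2\log n).$$

If $m\le\log n/\log\log n$, then $b\ge\log n$. Thus $\tau=O(\log b)$ and $m\log\tau=o(\log n)$, uniformly in $m$. The two terms of the minimum in $F$ give the two upper bounds. ∎

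### A.4 Stored States and Lucky Signs – Proof of Theorem 11 and the Lower Bounds in Theorem 2

**Stability.** A sign affects no weight or score before its block closes. The weights of the signed blocks that open after a given state therefore form a product with conditional mean one. At most $D$ signed blocks are already open, and the top block contributes a factor in $[1,2]$. Hence

$$\tfrac34\le(1-\varepsilon)^D\le h_l\le2(1+\varepsilon)^D\le3,$$

and (S) holds with $\kappa=4$.

**Either task requires a pass at the top.** For $\omega=1$, integrate out the signs from the highest level down. This shows that $Z_n=1$, and that under $\bar\pi_n$ the children of a block are independent. It also shows that a passing block has sign 1 with probability $(1+\varepsilon)/2$.

If a child fails with probability at most $\varepsilon/8$, its mean score is at least $3\varepsilon/4$. By Hoeffding's inequality, its parent then fails with probability at most $e^{-\varepsilon^2s/32}\le\varepsilon/8$. By induction, the top block passes with probability at least $31/32$. For $\omega=2$ this gives $Z_n\ge63/32$.

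A successful sampler must thus close a passing top block with probability at least $0.8$. So must a successful estimator, since its runs for the two values of $\omega$ can be coupled to agree until that happens.

**Instances and ranks.** Regard each simulation output as a new node, descended from its input. At a given moment, a node is *live* if it has been generated and will later be used as an input. An $m$-register algorithm never has more than $m$ live nodes.

An *instance* of a block is a node generated by its opening step. The children of an instance are the instances of its child blocks that descend from it. An instance is *revealed* when its block first closes with a pass on a lineage through it.

Call a revealed instance of positive level *lucky* if, among its children revealed before it, the signs of the first $t$ sum to at least $\varepsilon s/2$ for some $t\le s$. Define ranks of revealed instances as follows:

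- A level-0 instance has rank 1.
- A lucky instance has the rank of its first revealed child.
- Any other instance has rank one more than the least rank among its previously revealed children.

Such children exist, because passing requires a positive score.

**Large rank requires memory.** We claim that for an instance $I$ of rank $k$, at some moment between its opening and its revelation, at least $k$ live nodes lie in the subtree rooted at $I$. For level 0, take $I$ itself. For lucky instances, apply induction to the first revealed child.

Suppose that $I$ is not lucky, and consider the lineage that reveals it. On this lineage, a revealed child has score at most its sign, and an unrevealed child has score $-1$. If all previously revealed children lay on the lineage, there would be at most $s$ of them, and their signs would sum to at least $\varepsilon s/2$. Then $I$ would be lucky. So some previously revealed child $J$ lies off the lineage.

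The rank of $J$ is at least $k-1$. By induction, at some moment at least $k-1$ live nodes lie in its subtree. At that moment, the most recent node of the revealing lineage is also live. It lies in the subtree of $I$ and outside that of $J$. This proves the claim.

**Small rank requires luck.** The sign of an unrevealed instance has affected no weight or score. We may therefore attach an independent sequence of uniform signs to each instance, and assign them to its children in order of revelation. The revelation and rank of the first child are determined before this sequence is used. Conditionally on them, Hoeffding's maximal inequality bounds the probability that the parent is lucky by $\zeta=e^{-\varepsilon^2s/8}$.

Let $E(j,k)$ be the expected number of revealed level-$j$ instances of rank at most $k$. Each instance has only one parent, so

$$E(j+1,k)\le E(j,k-1)+\zeta E(j,k).$$

Also $E(0,k)\le T$, and $E(j,k)=0$ for $k\le0$. Induction gives $E(j,k)\le T2^j\zeta^{j+1-k}$. Together with the claim, this shows that for any algorithm observing only weights and time indices,

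$$\mathbb P(\text{a top instance is revealed, and at most }m\text{ nodes are ever live at once})\le T2^D\zeta^{D+1-m}.\tag{6}$$

For a successful $m$-register algorithm the left side is at least $0.8$. This proves Theorem 11.

**Choice of parameters.** Take $s=\lfloor(n/4)^{1/D}\rfloor$. For fixed $m$, the choice $D=m$ gives $\log T=\Omega(n^{1/m})$.

In general, take $D=m+\lfloor m/\log b\rfloor$. For large $n$ we have $D\le2m$, $D+1-m\ge m/\log b$ and $n^{1/D}\ge b/e$, so $s\ge b/22$. The bound in Theorem 2 is trivial unless $b\ge(C/c)m^2\log b$. In that case, for $C/c$ large enough, the condition on $s$ in Theorem 11 holds. Then (1) gives

$$\log T\ge\frac b{12000\,m\log b}-3m.\qquad∎$$

### A.5 Readable States – Proof of Theorem 12

We may assume $T\le e^n$, since otherwise (1) is immediate. In Definition 10, let every step also append a uniform $4n$-bit tag to the state. There are at most $2^{6n^2}$ states, and with probability $1-o(1)$ no two simulations draw the same tag. Give $x_0$ a fixed label, and label the other states by a uniformly random injection into the remaining $d$-bit strings. Calls on invalid strings return an error.

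Count the final output as an input, so that there are at most $3T$ input strings. A *guess* is a valid input, other than $x_0$, that has not appeared earlier in the run. Given the past, a new string is valid with probability at most $p=2^{6n^2+1-d}$. Thus, with probability $1-o(1)$, the run contains no guess.

Without guesses or repeated tags, labels are just distinct random strings. Evaluations of $P$ and $G$ then disclose only the known genealogy and weights. Up to an event of probability $o(1)$, the run can therefore be coupled with that of an algorithm which has unlimited registers, observes only weights and time indices, and invents its own labels. Inequality (6) applies to this algorithm.

It remains to bound the number of live nodes. Fix a call number and a possible memory content. Restart the algorithm there, using the random coins assigned to the subsequent calls. The restarted run makes $m+1$ guesses with probability at most $(3Tp)^{m+1}$. By a union bound, the probability that any such restart does so is at most

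$$T\,2^{(m+1/2)d}(3Tp)^{m+1}\le2^{-d/2+15mn^2}=o(1).$$

Suppose the actual run has distinct tags and, at some moment, $m+1$ live nodes. Their labels are later used as inputs and are never output again. The restart from the actual memory at that moment therefore makes $m+1$ guesses. So this event has probability $o(1)$.

The left side of (6) is consequently at least $0.8-o(1)$, and (1) follows. ∎
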